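# Sharp posterior mean error bounds for equispaced Fourier Gaussian process regression

Claude

*Autonomous unpublished manuscript*

**Contents**

1. Introduction
2. Equispaced Fourier representation of GPs
3. Error analysis for the squared-exponential kernel
4. Error analysis for the Matérn kernel
5. Generalizations and conclusions

A. Lower bounds for the squared-exponential kernel

B. Lower bounds for the Matérn kernel

## Abstract

Equispaced Fourier Gaussian process regression replaces a covariance kernel by a trigonometric sum with $(2m+1)^d$ terms. The existing bound on its posterior mean error is the kernel error $\varepsilon$ times $\kappa=N/\sigma^2$, where $N$ is the number of points and $\sigma^2$ the noise variance. We determine the true worst-case error, with no assumption on the observations. For the squared-exponential kernel we replace $\kappa\varepsilon$ by $\kappa^{o(1)}\varepsilon$ whenever $\varepsilon\ge\kappa^{-O(1)}$. We find the exact exponential rate of the error and show that it drops from one to zero at $m\sim\frac2\pi\log\kappa/\log\log\kappa$. For Matérn kernels we show that the aliasing error is amplified only by a constant, and that in the truncation term $N$ may be replaced by the largest number of points in one resolution cell. These bounds are sharp up to constants. For well-spread points, $O(N^{d/(2\nu+d)})$ modes give any fixed accuracy, and no low-rank approximation has a better order.

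## 1 Introduction

Gaussian process (GP) regression is a standard way to estimate a function from scattered noisy samples [12]. Given points $x_1,\dots,x_N\in D=[0,1]^d$, observations $y\in\mathbb R^N$, a covariance kernel $k$ and a noise variance $\sigma^2$, the posterior mean at the data points is $K\alpha$, where

$$(K+\sigma^2I)\alpha=y,\qquad K_{j,l}=k(x_j-x_l).\tag{1}$$

A direct solve takes $O(N^3)$ operations. The equispaced Fourier method (EFGP) of Barnett, Greengard and Rachh [4, 8] instead uses a kernel $\tilde k$ built from $M=(2m+1)^d$ frequencies on a grid of spacing $h$. The resulting weight-space system has Toeplitz structure and can be solved iteratively with FFTs.

The main theorem of [4] bounds the effect of this substitution. If $\tilde\alpha$ solves (1) with $\tilde k$ in place of $k$, and $|k-\tilde k|\le\varepsilon$ on $[-1,1]^d$, then

$$\mathcal E:=\sup_{y\ne0}\frac{\|K\alpha-\tilde K\tilde\alpha\|}{\|y\|}\le\frac{\|K-\tilde K\|}{\sigma^2}\le\frac N{\sigma^2}\,\varepsilon.\tag{2}$$

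The later papers [5, 8] retain this bound, and [5] gives explicit estimates for $\varepsilon$. To our knowledge these remain the best guarantees for EFGP. The factor $\kappa=N/\sigma^2$ is very large in the problems for which the method was designed. For a Matérn 1/2 kernel in the plane, the uniform estimate asks for more than $N^2$ modes.

Several related lines of work give other guarantees. Relative spectral approximation of $K+\sigma^2I$ was developed for random features in [1] and for Gauss–Legendre features in [7]. Gauss–Hermite features have superexponentially small kernel error for the squared-exponential (SE) kernel [10], but lack Toeplitz structure. Aliasing and truncation bounds for sine bases appear in [16]. Bases of sublinear size are known to preserve statistical convergence rates [6, 13]; those results compare an estimator with a smooth ground truth, whereas (2) compares it with exact inference for every $y$.

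For general matrices the first inequality in (2) is essentially attained when $K=0$ and $\tilde K$ is small, so an improvement must use the structure of $\tilde k$. In this paper we use that structure for both kernel families treated in [4], and we prove matching lower bounds. Table 1 summarizes the results.

| kernel and points | error from (2) | error, this paper | modes from (2) | modes, this paper |
|---|---|---|---|---|
| SE, arbitrary | $\kappa\varepsilon$ | $\kappa^{o(1)}\varepsilon$ | $(\log\kappa)^d$ | $\sim\left(\frac4\pi\frac{\log\kappa}{\log\log\kappa}\right)^d$ |
| Matérn, arbitrary | $\kappa(\varepsilon_a+W^{-2\nu})$ | $\varepsilon_a+\frac{N_W}{\sigma^2}W^{-2\nu}$ | $\kappa^{d/2\nu}(\log\kappa)^d$ | $\kappa^{d/2\nu}$ |
| Matérn, well spread | $\kappa(\varepsilon_a+W^{-2\nu})$ | $\varepsilon_a+\kappa W^{-2\nu-d}$ | $\kappa^{d/2\nu}(\log\kappa)^d$ | $\kappa^{d/(2\nu+d)}$ |

Table 1: *Error bounds, and the number of modes giving a fixed small error, for a fixed kernel. Here $W=mh$, $\varepsilon_a$ is the aliasing error, and $N_W\le N$ is the largest number of points in a cube of side $1/W$. The first row assumes $\varepsilon\ge\kappa^{-O(1)}$. Constants are omitted except in the entry marked $\sim$. Every entry in the last column is sharp.*

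For random points, a Frobenius-norm argument in [4, Section 4.2], restated as Conjecture 9 in [5], gives the Matérn truncation term $\kappa W^{-2\nu-d/2}$. The last row of the table improves on this as well.

We take the relative spectral viewpoint from [1, 7], and the use of a smooth cutoff to compare Fourier transforms from work on periodized random fields [2, 3]. The order $\log\kappa/\log\log\kappa$ of the number of significant SE eigenvalues on an interval is classical [15]. Our threshold in $h$ is a counterpart of the saturation transition for discrete Gaussian orthogonal polynomials (see [9]), although we use no results from that theory.

Section 2 sets up the problem. Sections 3 and 4 treat the SE and Matérn kernels. Section 5 extends the upper bounds to new targets and states their limitations. The lower bounds are proved in the appendices.

## 2 Equispaced Fourier representation of GPs

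Let $\hat k(\xi)=\int k(x)e^{-2\pi i\langle\xi,x\rangle}dx$. For $0<h<1$, an integer $m\ge1$ and $I_m=\{-m,\dots,m\}^d$, the EFGP kernel is

$$\tilde k(x)=h^d\sum_{j\in I_m}\hat k(hj)e^{2\pi ih\langle j,x\rangle}.$$

Put $A=K+\sigma^2I$ and $\tilde A=\tilde K+\sigma^2I$. Since $K\alpha=y-\sigma^2A^{-1}y$, we have $\mathcal E=\sigma^2\|A^{-1}-\tilde A^{-1}\|\le1$.

The last bound in (2) depends on the data only through $N/\sigma^2$. For given $k,h,m$, the best possible bound of that kind is

$$\mathcal E^*(\kappa)=\sup\{\mathcal E:\ N\ge1,\ x_1,\dots,x_N\in D,\ N/\sigma^2\le\kappa\}.$$

**Remark 2.1.** Repeating each point $r$ times and multiplying $\sigma^2$ by $r$ changes neither $\mathcal E$ nor $N/\sigma^2$. Thus $\mathcal E^*$ is unchanged if we require $\sigma\ge1$, and our lower bounds do not depend on the noise being small.

We measure the kernel error relative to $A$, by

$$\eta=\|A^{-1/2}(\tilde K-K)A^{-1/2}\|=\sup_{a\ne0}\frac{|a^*(\tilde K-K)a|}{a^*Ka+\sigma^2\|a\|^2}.$$

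**Lemma 1.** *Let $K,\tilde K$ be positive semidefinite, with eigenvalues $\lambda_j,\tilde\lambda_j$ in decreasing order. Then*

$$\max_j\left|\frac{\lambda_j}{\lambda_j+\sigma^2}-\frac{\tilde\lambda_j}{\tilde\lambda_j+\sigma^2}\right|\le\mathcal E\le\eta\le\frac{\|K-\tilde K\|}{\sigma^2}.\tag{3}$$

*Proof.* The first inequality is Weyl's, applied to $KA^{-1}$ and $\tilde K\tilde A^{-1}$. The last holds because $A\succeq\sigma^2I$. For the middle one we may assume $\eta<1$. Inverting $(1-\eta)A\preceq\tilde A\preceq(1+\eta)A$ gives $\pm(A^{-1}-\tilde A^{-1})\preceq\eta\tilde A^{-1}\preceq\eta\sigma^{-2}I$. □

## 3 Error analysis for the squared-exponential kernel

Let $k(x)=\exp(-|x|^2/2\ell^2)$. Write $u_j=(x_j-x_c)/\ell$, where $x_c$ is the center of $D$, so that $|u_j|^2\le B:=d/(4\ell^2)$. In these units the frequency spacing, period and cutoff are

$$\Delta=2\pi\ell h,\qquad L=2\pi/\Delta,\qquad\Omega=m\Delta.$$

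We set $R=\min(L,\Omega)$ and note that $L\Omega=2\pi m$.

Let $\varphi$ be the standard normal density on $\mathbb R^d$. Let $H_r$, $r\in\mathbb N_0^d$, be the Hermite polynomials orthonormal for $\varphi$, and let $|r|$ be the total degree. For $P=\sum_rc_rH_r$ and $t\ge0$, define

$$\|P\|_t^2=\sum_re^{2t|r|}|c_r|^2,\qquad \|P\|_{\rm grid}^2=\Delta^d\sum_{j\in I_m}|P(j\Delta)|^2\varphi(j\Delta),$$

and let $\mathcal Q(P)=\|P\|_{\rm grid}^2-\|P\|_0^2$ be the quadrature error. For $P_a(\omega)=\sum_ja_je^{i\langle\omega,u_j\rangle}$ we have

$$a^*Ka=\|P_a\|_0^2,\qquad a^*\tilde Ka=\|P_a\|_{\rm grid}^2.\tag{4}$$

We also use the one-dimensional generating function

$$g_w(\omega):=e^{iw\omega+w^2/2}=\sum_{r\ge0}\frac{(iw)^r}{\sqrt{r!}}H_r(\omega),\qquad w\in\mathbb C.\tag{5}$$

### 3.1 Discretization error

The following lemma bounds aliasing and truncation by the same norm. We write $\varphi_\theta$ for the density of $\mathcal N(0,\theta^{-1}I)$.

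**Lemma 2.** *Let $t>0$, $\theta=\tanh t$ and $\|P\|_t<\infty$. Then*

$$|P(\omega)|^2\varphi(\omega)\le\theta^{-d}\|P\|_t^2\,\varphi_\theta(\omega).\tag{6}$$

*If $6d\,e^{-\theta R^2/2}\le1$, then also*

$$|\mathcal Q(P)|\le6d\,\theta^{-d}e^{-\theta R^2/2}\|P\|_t^2.\tag{7}$$

*Proof.* Normalize $\|P\|_t=1$ and put $\rho=e^{-2t}$, so that $\theta=(1-\rho)/(1+\rho)$. Cauchy–Schwarz and Mehler's formula give

$$|P(\omega)|^2\le\sum_r\rho^{|r|}H_r(\omega)^2=(1-\rho^2)^{-d/2}e^{\rho|\omega|^2/(1+\rho)}.$$

Hence $|P|^2\varphi\le(1-\rho)^{-d}\varphi_\theta$, and (6) follows from $1-\rho\ge\theta$. The same estimate shows that the series for $P$ converges locally uniformly.

The unitary transform $\mathcal FG(s)=(4\pi)^{-d/2}\int G(\omega)e^{-i\langle\omega,s\rangle/2}d\omega$ multiplies $H_r\sqrt\varphi$ by $(-i)^{|r|}$. So $|\mathcal F(P\sqrt\varphi)|^2$ is also at most $\theta^{-d}\varphi_\theta$. By Parseval's identity,

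$$\left|\int|P|^2\varphi\,e^{i\langle v,\omega\rangle}d\omega\right|\le\theta^{-d}\int\sqrt{\varphi_\theta(s-2v)\varphi_\theta(s)}\,ds=\theta^{-d}e^{-\theta|v|^2/2}.$$

Poisson summation therefore applies to $|P|^2\varphi$. With $q=e^{-\theta R^2/2}$ it yields

$$\theta^d|\mathcal Q(P)|\le\sum_{n\in\mathbb Z^d\setminus0}q^{|n|^2}+\Delta^d\sum_{j\notin I_m}\varphi_\theta(j\Delta).$$

Since $q\le1/(6d)$, the sum $S=\sum_{n\in\mathbb Z}q^{n^2}$ satisfies $S\le1+2.1q$ and $S^{d-1}\le1.5$. The first term is thus $S^d-1\le3.15\,dq$.

In one dimension, $\Delta\sum_{j\in\mathbb Z}\varphi_\theta(j\Delta)=\sum_ne^{-L^2n^2/2\theta}\le S$, and $\Delta\sum_{|j|>m}\varphi_\theta(j\Delta)\le2\int_\Omega^\infty\varphi_\theta\le q$. The second term is therefore at most $dqS^{d-1}\le1.5\,dq$. □

### 3.2 Accuracy of posterior mean

For $\kappa>1$, define the *effective degree* $p>B$ as the unique solution of

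$$p\log(p/B)-p+B=\log\kappa.\tag{8}$$

For fixed $d$ and $\ell$, $p\sim\log\kappa/\log\log\kappa$ as $\kappa\to\infty$. The next lemma says that, once the noise term is included, every $P_a$ behaves like a polynomial of degree $p$.

**Lemma 3.** *Suppose $|u_j|^2\le B$ for all $j$, and $N/\sigma^2\le\kappa$. For $0\le t\le t_0:=\frac12\log(p/B)$ and $a\in\mathbb C^N$,*

$$\|P_a\|_t^2\le e^{2tp}\left(\|P_a\|_0^2+\sigma^2\|a\|^2\right).$$

*Proof.* By (5), $\|e^{i\langle\cdot,u_j\rangle}\|_{t_0}^2=\exp((e^{2t_0}-1)|u_j|^2)\le e^{p-B}$. By (8), $e^{2t_0p}=\kappa e^{p-B}$. The triangle inequality gives

$$e^{-2t_0p}\|P_a\|_{t_0}^2\le\|a\|_1^2/\kappa\le\sigma^2\|a\|^2.$$

Now multiply the inequality $e^{2t(|r|-p)}\le1+e^{2t_0(|r|-p)}$ by $|c_r|^2$ and sum over $r$. □

The following theorem replaces (2) for the SE kernel.

**Theorem 1.** *For any points in $D$ with $N/\sigma^2\le\kappa$, and any $0<\theta\le(p-B)/(p+B)$,*

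$$\mathcal E\le\frac{6d}{\theta^d}\left(\frac{1+\theta}{1-\theta}\right)^pe^{-\theta R^2/2}.\tag{9}$$

*When the right side is at most one, it also bounds $\eta$.*

*Proof.* If the right side exceeds one there is nothing to prove. Otherwise (7) applies with $e^{2t}=(1+\theta)/(1-\theta)\le p/B$. Combine it with (4), Lemma 3 and Lemma 1. □

**Corollary 1.** *Fix $d$, $\ell$ and $C>0$. If $\varepsilon\ge\max(e^{-R^2/2},\kappa^{-C})$, then $\mathcal E^*(\kappa)\le\kappa^{o(1)}\varepsilon$ as $\kappa\to\infty$.*

*Proof.* Take $1-\theta=1/\log\log\kappa$, which is admissible for large $\kappa$. Then $e^{-\theta R^2/2}\le\varepsilon^\theta\le\varepsilon\kappa^{C(1-\theta)}$, and $(2\log\log\kappa)^p=\kappa^{o(1)}$. □

The parameters that [5, Corollary 3] prescribes for kernel tolerance $\varepsilon$ satisfy $e^{-R^2/2}\le\varepsilon$. Corollary 1 therefore applies to the method as it is already used.

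### 3.3 The exact rate and the number of modes

The next theorem shows that (9), optimized over $\theta$, has the correct exponent, and that below its threshold the method fails. Put

$$J(z)=z\sqrt{z^2-1}-\operatorname{arccosh}z,\qquad z\ge1.$$

**Theorem 2.** *Fix $d$ and $\ell$. Let $\kappa\to\infty$, with $h\in(0,1)$ and $m$ depending on $\kappa$.*

*(i) If $\limsup R/(2\sqrt p)<1$, then $\mathcal E^*(\kappa)\to1$.*

*(ii) If $R/(2\sqrt p)\to z\in(1,\infty)$, then $\mathcal E^*(\kappa)=\exp\left(-2pJ(z)+o(p)\right)$.*

*Proof.* With $\theta=\tanh t$ and $t$ fixed, the logarithm of the bound (9) is $2p(t-z^2\tanh t)+o(p)$. Choosing $\cosh t=z$ gives the upper bound in (ii). Part (i) and the lower bound in (ii) are proved in Appendix A. □

**Corollary 2.** *Fix $d$, $\ell$ and $\delta\in(0,1)$. The least $m$ for which some $h\in(0,1)$ gives $\mathcal E^*(\kappa)\le\delta$ is*

$$m=\left(\frac2\pi+o(1)\right)\frac{\log\kappa}{\log\log\kappa}.$$

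*The spacing $h=1/(\ell\sqrt{2\pi m})$ attains this asymptotic.*

*Proof.* We have $R^2\le L\Omega=2\pi m$, with equality for the stated $h$. Theorem 2 places the threshold at $R^2\sim4p$. □

## 4 Error analysis for the Matérn kernel

Let $k$ be the Matérn kernel with smoothness $\nu>0$ and length scale $\ell$, that is, $k(x)=\frac{2^{1-\nu}}{\Gamma(\nu)}s^\nu K_\nu(s)$ with $s=\sqrt{2\nu}|x|/\ell$. Assume $h\le h_0<1$ and $W=mh\ge1$. Here and in Appendix B, the constants $c,C>0$ and those implied by $\asymp$ depend only on $d,\nu,\ell,h_0$. We use the standard estimates

$$k(x)\asymp(1+|x|)^{\nu-1/2}e^{-\sqrt{2\nu}|x|/\ell},\qquad\hat k(\xi)\asymp(1+|\xi|)^{-2\nu-d}.\tag{10}$$

### 4.1 Discretization error

By Poisson summation [4, Proposition 4.1], $\tilde k=k+k_a-k_t$, where

$$k_a(x)=\sum_{n\in\mathbb Z^d\setminus0}k(x+n/h),\qquad k_t(x)=h^d\sum_{j\notin I_m}\hat k(hj)e^{2\pi ih\langle j,x\rangle}.$$

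Let $K_a,K_t$ be the corresponding $N\times N$ matrices. The aliasing and truncation errors are

$$\varepsilon_a=\max_{[-1,1]^d}k_a\le Ce^{-c/h},\qquad\varepsilon_t=k_t(0)\asymp W^{-2\nu},$$

where both estimates follow from (10). For $v\in\mathbb C^N$ write $\hat v(\xi)=\sum_jv_je^{-2\pi i\langle\xi,x_j\rangle}$, so that $v^*Kv=\int\hat k|\hat v|^2$.

We first show that aliasing is a relative perturbation of $K$.

**Lemma 4 (Aliasing).** *For any points in $D$, $|v^*K_av|\le C\varepsilon_a\,v^*Kv$ for all $v$.*

*Proof.* Let $g=(1/h_0-1)/2$ and $U=[-1-g,1+g]^d$. For $x\in U$ and $n\ne0$ we have $|x+n/h|\ge g$.

The identity $(s^\mu K_\mu(s))'=-s^\mu K_{\mu-1}(s)$ and the asymptotic $K_\mu(s)\sim\sqrt{\pi/2s}\,e^{-s}$ show that $|\partial^\beta k(x)|\le C_\beta k(x)$ for $|x|\ge g$. By (10), $k(x+n/h)\le Ck(n/h)$ for $x\in U$. Hence $|\partial^\beta k_a|\le C_\beta k_a(0)\le C_\beta\varepsilon_a$ on $U$.

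Fix a smooth function $\chi$ supported in $U$ and equal to one on $[-1,1]^d$. Integrating by parts $\lceil2\nu+d\rceil$ times and using (10) gives $|\widehat{\chi k_a}|\le C\varepsilon_a\hat k$. All differences $x_j-x_l$ lie where $\chi=1$, so $v^*K_av=\int\widehat{\chi k_a}\,|\hat v|^2$. The claim follows. □

The truncation error is controlled by the local density of the points. Let $N_W$ be the largest number of data points in a closed axis-parallel cube of side $1/W$.

**Lemma 5 (Truncation).** *For any points in $D$, $0\preceq K_t\preceq CN_W\varepsilon_tI$.*

*Proof.* The Fourier coefficients of $k_t$ are nonnegative. For $j\notin I_m$ we have $|hj|>W$, so (10) gives $\hat k(hj)\le CW^{-2\nu-d}\hat k(hj/W)$. Extending the sum to all $j$ and applying Poisson summation,

$$K_t\preceq CW^{-2\nu}Y,\qquad Y_{j,l}=\sum_{n\in\mathbb Z^d}k\big(W(x_j-x_l-n/h)\big).$$

A cube of side $1/W\le1$ meets at most $2^d$ of the sets $D+n/h$. It therefore contains at most $2^dN_W$ of the points $x_l+n/h$. Tiling $\mathbb R^d$ by such cubes and using the exponential decay of $k$ bounds each row sum of $Y$ by $CN_W$. Since $Y$ is symmetric with nonnegative entries, $\|Y\|\le CN_W$. □

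### 4.2 Accuracy of posterior mean

**Theorem 3.** *For any points in $D$ and any $\sigma>0$,*

$$\mathcal E\le\eta\le C\left(\varepsilon_a+\frac{N_W}{\sigma^2}\,\varepsilon_t\right).\tag{11}$$

*Moreover, there is $W_0=W_0(d,\nu,\ell,h_0)$ such that, for all $W\ge W_0$ and $\kappa\ge2$,*

$$\mathcal E^*(\kappa)\asymp\min\{1,\ \varepsilon_a+\kappa\varepsilon_t\}.\tag{12}$$

*Proof.* Lemmas 1, 4 and 5 give (11). Since $N_W\le N$, this implies the upper bound in (12). The lower bound is proved in Appendix B.1. □

In particular, $h$ can be chosen from the desired accuracy alone, independently of $N$ and $\sigma$. The full factor $\kappa$ in (12) requires clustered points. Call the points *well spread*, with parameters $\Lambda$ and $G_0$, if

$$N_G\le\Lambda N/G^d\qquad\text{for }1\le G\le G_0.\tag{13}$$

Quasi-uniform points satisfy (13) with $G_0=N^{1/d}$ and bounded $\Lambda$. Independent samples from a bounded density satisfy it with $G_0=(N/\log N)^{1/d}$ and bounded $\Lambda$, with probability tending to one. This follows from the Chernoff bound and a union bound over the cells of a grid of side $1/\lceil G_0\rceil$.

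**Theorem 4.** *Assume (13), put $\kappa=N/\sigma^2$, and allow constants to depend also on $\Lambda$.*

*(i) If $1\le W\le G_0$, then EFGP satisfies $\mathcal E\le C(\varepsilon_a+\kappa W^{-2\nu-d})$.*

*(ii) If $1\le M\le cG_0^d$, then every positive semidefinite matrix $\tilde K$ of rank at most $M$ has $\mathcal E\ge c\min\{1,\kappa M^{-(2\nu+d)/d}\}$.*

*Proof.* Part (i) follows from (11) and (13). Part (ii) is proved in Appendix B.2. □

Fix $\sigma$ and a small accuracy $\delta$, and let $N\to\infty$ with either type of points above. We may take $1/h\asymp\log(1/\delta)$ and $W\asymp(\kappa/\delta)^{1/(2\nu+d)}$, which is $o(G_0)$. Then $\mathcal E\le\delta$ with

$$M\le C(\kappa/\delta)^{d/(2\nu+d)}\log^d(1/\delta).$$

By (ii), this is optimal up to the factor $\log^d(1/\delta)$, even among low-rank approximations adapted to the points. For $\nu=1/2$ and $d=2$ the count is $O(N^{2/3})$.

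## 5 Generalizations and conclusions

Because Theorems 1 and 3 bound $\eta$, they also control the error away from the data. Let $\mu,\tilde\mu$ be the exact and approximate posterior mean functions, and let $s(x)\le1$ be the exact posterior variance.

**Proposition 5.1.** *Let $x\in D$, and let $\eta_+$ be the value of $\eta$ for the points $x_1,\dots,x_N,x$. If $\eta_+<1$, then*

$$|\tilde\mu(x)-\mu(x)|\le\frac{\eta_+}{\sqrt{1-\eta_+}}\sqrt{s(x)+\sigma^2}\;\frac{\|y\|}\sigma.$$

*Proof.* Mark matrices on the enlarged set by $+$. Let $k_x=(k(x-x_j))_j$, $v=(-A^{-1}k_x,1)$ and $w=(\tilde\alpha,0)$. Substituting $y=\tilde A\tilde\alpha$ into $\mu(x)=k_x^{\mathsf T}A^{-1}y$ gives

$$\tilde\mu(x)-\mu(x)=v^{\mathsf T}(\tilde K_+-K_+)w.$$

This has modulus at most $\eta_+(v^{\mathsf T}A_+v)^{1/2}(w^{\mathsf T}A_+w)^{1/2}$. Finally, $v^{\mathsf T}A_+v=s(x)+\sigma^2$ and $(1-\eta_+)w^{\mathsf T}A_+w\le y^{\mathsf T}\tilde A^{-1}y\le\|y\|^2/\sigma^2$. □

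For bounded $\sigma$ and $\eta_+\le1/2$, the error relative to $\|y\|/\sqrt N$ is thus $O(\sqrt\kappa\,\eta_+)$. The corresponding bound in [5, (10)] is $(\kappa^2+\kappa)\varepsilon$.

We have determined the worst-case posterior mean error of EFGP up to constants for Matérn kernels, and to leading exponential order for the SE kernel. All results assume exact linear solves, and we have not tracked the Matérn constants. The SE improvement is asymptotic and takes effect when $\log\kappa$ is large compared with $B$. For short length scales at moderate $\kappa$, (2) can be smaller than (9), and one should use the smaller bound. The sharp rate when $\ell$ shrinks with $\kappa$ remains open.

## A Lower bounds for the squared-exponential kernel

Fix a small $\delta>0$, let $n$ be the largest odd integer not exceeding $(1-\delta)p$, and put $b=\min(1,1/(2\ell))$. We use $n+1$ points on the line through $x_c$ parallel to the first axis, with scaled coordinates

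$$u_j=j\tau,\qquad0\le j\le n,\qquad\frac b{2n}\le\tau\le\frac bn.\tag{14}$$

Throughout this appendix $\kappa$ is large, and $c,C>0$ do not depend on $\kappa$ or $\tau$. All norms and the form $\mathcal Q$ are the one-dimensional ones. Since the kernel is a product over coordinates, (4) becomes

$$a^*Ka=\|P_a\|_0^2,\qquad a^*\tilde Ka=\vartheta\|P_a\|_{\rm grid}^2,\qquad\vartheta=\Big(\Delta\sum_{|j|\le m}\varphi(j\Delta)\Big)^{d-1}.$$

A Riemann sum with step $\Delta$ of a unimodal density bounded by one is at most $1+\Delta$. As $\Delta\le2\pi\ell$, we have $\vartheta\le C$.

The following lemma shows that all eigenvalues of $K$ lie above the smallest permitted noise variance.

**Lemma 6.** *For the points (14), $\lambda_{\min}(K)\ge p(n+1)/\kappa$. Moreover, for $0\le t\le t_0$,*

$$\|P_a\|_t^2\le2e^{2tp}\|P_a\|_0^2.\tag{15}$$

*Proof.* By (5), $|\sum_ja_je^{-u_j^2/2}u_j^r|\le\sqrt{n!}\,\|P_a\|_0$ for $0\le r\le n$. Let $l_j$ be the Lagrange polynomials of the nodes $u_j\in[0,1]$. The absolute values of the coefficients of $l_j$ sum to at most

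$$\frac{2^n}{\tau^nj!(n-j)!}\le\frac{4^n}{\tau^nn!}\le(8e/b)^n.$$

Hence $|a_j|e^{-u_j^2/2}\le(8e/b)^n\sqrt{n!}\,\|P_a\|_0$, and so $\lambda_{\min}(K)\ge1/(C^nn!)$. Since $p\log p\sim\log\kappa$, this is $\kappa^{-1+\delta+o(1)}$, which proves the first claim. Lemma 3 with $\sigma^2=(n+1)/\kappa\le\lambda_{\min}(K)$ gives (15). □

### A.1 Proof of Theorem 2(i)

We show that the span of the data functions approximates $g_w$ for all complex $w$ in a disc of radius nearly $\sqrt n$. Below the threshold, this disc produces many combinations that are nearly zero on the grid.

Choose $\delta$ and $0<\zeta_0<\zeta_1<\zeta<1$ so that $R\le2\zeta_0\sqrt n$ for large $\kappa$. Take $\tau=b/n$ and $V=\{P_a:a\in\mathbb C^{n+1}\}$. Applying (6) and (15) with $t=1/p$ gives

$$\tilde K\preceq Cp\,K.\tag{16}$$

Let $\psi_w=e^{-|w|^2/2}g_w$. From (5),

$$|\langle\psi_w,\psi_{w'}\rangle_0|=e^{-|w-w'|^2/2},\qquad|\psi_w(\omega)|^2\varphi(\omega)=\varphi(\omega+2\operatorname{Im}w).\tag{17}$$

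In particular $\|\psi_w\|_0=1$ and $\|\psi_w\|_{\rm grid}\le C$.

*Step 1: interpolation.* For $|w|\le\zeta\sqrt n$ put $\psi_w^\circ=e^{-|w|^2/2}\sum_jl_j(w)g_{u_j}\in V$. Hermite's remainder formula reads

$$\psi_w-\psi_w^\circ=\frac{e^{-|w|^2/2}}{2\pi i}\oint_{|s|=\sqrt n}\ \prod_{j=0}^n\frac{w-u_j}{s-u_j}\;\frac{g_s}{s-w}\,ds.$$

In both $\|\cdot\|_0$ and $\|\cdot\|_{\rm grid}$, the right side is at most

$$C\left(\frac{|w|+1}{\sqrt n-1}\right)^{n+1}e^{(n-|w|^2)/2}.$$

For large $n$ this increases with $|w|$ on $[0,\zeta\sqrt n]$. At the endpoint its logarithm is $\frac n2(\log\zeta^2+1-\zeta^2)+O(\sqrt n)$, and the coefficient of $n$ is negative. So $\psi_w-\psi_w^\circ$ has size at most $e^{-cn}$ in both norms.

*Step 2: functions that are small on the grid.* Let $q=\lfloor n^{1/4}\rfloor$. We define $f_1,\dots,f_q$ in two cases.

If $R=\Omega$, let $f_r=\psi_{4r+i\zeta_1\sqrt n}$. Every grid point satisfies $j\Delta+2\zeta_1\sqrt n\ge2(\zeta_1-\zeta_0)\sqrt n$. By (17), $\|f_r\|_{\rm grid}\le e^{-cn}$.

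If $R=L$, let $L'$ be the least multiple of $L$ that is at least 4, so that $L'\le\max(L,8)$. Put $w_r^\pm=\pm L'/2+4ir$ and $f_r=\psi_{w_r^+}-e^{4irL'}\psi_{w_r^-}$. We have $\psi_{w_r^+}/\psi_{w_r^-}=e^{iL'\omega+4irL'}$, and $e^{iL'\omega}=1$ on the grid. Hence $\|f_r\|_{\rm grid}=0$.

In both cases the centers $w$ satisfy $|w|\le\zeta\sqrt n$. They lie at spacing 4 on one line, or on two parallel lines at least 4 apart. By (17), the Gram matrix of these $\psi_w$ has absolute off-diagonal row sums below $1/2$. Therefore $\|\sum_r\beta_rf_r\|_0^2\ge\|\beta\|^2/2$.

Replacing each $\psi_w$ by $\psi_w^\circ$ and using Step 1 gives a $q$-dimensional subspace of $V$ on which $\vartheta\|P\|_{\rm grid}^2\le e^{-cn}\|P\|_0^2$.

*Step 3: eigenvalues.* By the minimax principle, at least $q$ eigenvalues of $K^{-1/2}\tilde KK^{-1/2}$ are at most $e^{-cn}$. With (16),

$$\prod_j\frac{\tilde\lambda_j}{\lambda_j}=\frac{\det\tilde K}{\det K}\le(Cp)^{n+1}e^{-cnq}.$$

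So some $j$ has $\tilde\lambda_j/\lambda_j\le Cp\,e^{-cq/2}\le p^{-2}$. The choice $\sigma^2=\lambda_j/p$ is admissible by Lemma 6. Lemma 1 then gives $\mathcal E^*(\kappa)\ge(p-1)/(p+1)$, which tends to one. □

### A.2 Proof of the lower bound in Theorem 2(ii)

We compute the error in the limit $\tau\to0$, where it is explicit, and transfer it to a spacing in (14) by analyticity.

Put $z'=z/\sqrt{1-\delta}=\lim R/(2\sqrt n)$ and $\gamma=e^{-2nJ(z')}$. Take $\delta$ small enough that $2J(z)>(1-\delta)J(z')$.

*Step 1: a single Hermite polynomial.* Let $\mathcal L_n$ be the Laguerre polynomial, with $\mathcal L_n(0)=1$. Its zeros lie in $(0,4n)$, and $\int H_n^2\varphi\,e^{iv\omega}d\omega=e^{-v^2/2}\mathcal L_n(v^2)$. Poisson summation gives

$$\mathcal Q(H_n)=2\sum_{r\ge1}e^{-r^2L^2/2}\mathcal L_n(r^2L^2)-2\Delta\sum_{j>m}H_n(j\Delta)^2\varphi(j\Delta).$$

Since $n$ is odd and $L^2>4n$, no term on the right is positive.

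We use the following consequence of the Plancherel–Rotach formulas [14, Theorems 8.22.8 and 8.22.9]: if $v/(2\sqrt n)\to z'>1$, then $e^{-v^2/2}|\mathcal L_n(v^2)|$ and $H_n(v)^2\varphi(v)$ both equal $\gamma e^{o(n)}$.

If $R=L$, keep the term $r=1$. If $R=\Omega$, keep the grid points in $(\Omega,\Omega+1]$; there are at least $1/(2\Delta)$ of them, because $\Delta\to0$. In either case

$$|\mathcal Q(H_n)|\ge\gamma e^{-o(n)}.\tag{18}$$

*Step 2: an analytic family.* For complex $\tau$ with $|\tau|\le2/n$, define

$$F_\tau(s)=\prod_{j=0}^{n-1}\frac{e^{\tau s}-e^{j\tau^2}}\tau,\qquad P^\tau=\sum_{r\ge0}\frac{i^rF_\tau^{(r)}(0)}{\sqrt{r!}}H_r.$$

The function $F_\tau(s)$ is entire in $(\tau,s)$, with $F_0(s)=s^n$ and $P^0=i^n\sqrt{n!}\,H_n$. Its $j$th factor equals $\int_{j\tau}^se^{\tau w}dw$, so $|F_\tau(s)|\le(|s|+2)^ne^{2|s|+4}$.

Monomials are orthogonal for the planar Gaussian weight. Hence, for fixed $t\ge0$ and uniformly in $\tau$,

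$$\begin{aligned}\|P^\tau\|_t^2&=\frac1\pi\int_{\mathbb C}|F_\tau(e^ts)|^2e^{-|s|^2}d^2s\\&\le e^{2tn+8}\int_0^\infty(x+2)^{2n}e^{4e^tx-x^2}\,2x\,dx\le n!\,e^{2tn+o(n)}.\end{aligned}\tag{19}$$

For the last step, $4e^tx-x^2\le C_{\rho,t}-\rho(x+2)^2$ for every $\rho\in(0,1)$. This bounds the integral by $e^{C_{\rho,t}}n!\,\rho^{-n-1}$.

Let $\Phi(\tau)=\mathcal Q(P^\tau,P^{\bar\tau})$, where $\mathcal Q(\cdot,\cdot)$ is the Hermitian form of $\mathcal Q$, conjugate-linear in its second argument. The map $\tau\mapsto P^\tau$ is bounded in $\|\cdot\|_t$ and has holomorphic coordinates, so $\Phi$ is holomorphic for $|\tau|<2/n$. Using (7) and (19) with $\cosh t=z'$, and then (18), we get

$$\sup_{|\tau|<2/n}|\Phi(\tau)|\le n!\,\gamma e^{o(n)},\qquad|\Phi(0)|\ge n!\,\gamma e^{-o(n)}.$$

Let $\Sigma=[b/2n,b/n]$. The two-constants theorem [11, Section 4.3] states that

$$|\Phi(0)|\le\big(\max_\Sigma|\Phi|\big)^{\varpi}\big(\sup|\Phi|\big)^{1-\varpi},$$

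where $\varpi>0$ is the harmonic measure of $\Sigma$ at 0 in the disc slit along $\Sigma$. By scaling, $\varpi$ is independent of $n$. So some $\tau\in\Sigma$ has $|\Phi(\tau)|\ge n!\,\gamma e^{-o(n)}$. For this $\tau$, (19) with $t=0$ gives

$$|\mathcal Q(P^\tau)|\ge\gamma e^{-o(n)}\|P^\tau\|_0^2.\tag{20}$$

*Step 3: eigenvalues.* Use this $\tau$ in (14). Expanding the product gives $F_\tau(s)=\sum_{j=0}^n\beta_je^{u_js}$ with real $\beta_j$. By (5), $P^\tau=P_a$ with $a_j=\beta_je^{u_j^2/2}$. Moreover $(Ka)_l=e^{-u_l^2/2}F_\tau(u_l)=0$ for $l<n$. Thus $a$ is a nonzero multiple of the last column of $K^{-1}$.

Let $Z=K^{-1/2}(\tilde K-K)K^{-1/2}$ and $v=K^{1/2}a/\|K^{1/2}a\|$. Poisson summation and the Gaussian tail bound give $|\vartheta-1|\le Ce^{-R^2/2}$. This is at most $\gamma e^{-cn}$, because $J(z')<z'^2$. Hence (20) implies $|v^{\mathsf T}Zv|\ge\gamma e^{-o(n)}$.

By (7) and (15) with $\cosh t=z$, we have $\|Z\|\le e^{-2pJ(z)+o(p)}+|\vartheta-1|$. Our choice of $\delta$ then gives $\|Z\|^2\le\gamma e^{-cn}$. Now

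$$\frac{(\tilde K^{-1})_{n,n}}{(K^{-1})_{n,n}}=v^{\mathsf T}(I+Z)^{-1}v=1-v^{\mathsf T}Zv+O(\|Z\|^2),$$

so the logarithm of this ratio has modulus at least $\gamma e^{-o(n)}$.

By Cramer's rule, that logarithm is a signed sum of $2n+1$ terms $\log(\tilde\lambda_j/\lambda_j)$. They come from the points (14) and from the same points with the last one removed. One of the terms has modulus at least $\gamma e^{-o(n)}$. For that point set take $\sigma^2=\lambda_j$, which is admissible by Lemma 6 and interlacing. Lemma 1 gives

$$\mathcal E^*(\kappa)\ge\tfrac12\tanh\left(\tfrac12|\log(\tilde\lambda_j/\lambda_j)|\right)\ge e^{-2(1-\delta)pJ(z')-o(p)}.$$

Letting $\delta\to0$ completes the proof. □

## B Lower bounds for the Matérn kernel

### B.1 Proof of the lower bound in (12)

We use one point set for each source of error.

First take $\sigma=1$ and two points whose difference maximizes $k_a$ on $[-1,1]^d$. The off-diagonal entry of $\tilde K-K$ is at least $\varepsilon_a-\varepsilon_t$. Also $\tilde K-K=A(A^{-1}-\tilde A^{-1})\tilde A$, with $\|A\|,\|\tilde A\|\le C$. Therefore

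$$\mathcal E^*(\kappa)\ge c(\varepsilon_a-\varepsilon_t).\tag{21}$$

Next let $r=\lfloor\nu\rfloor+1$, assume $W\ge r$, and take $x_l=(l/W,0,\dots,0)$ for $0\le l\le r$. Let $\lambda,\tilde\lambda$ be the smallest eigenvalues of $K,\tilde K$. Testing with $v_l=(-1)^l\binom rl$ and using $r>\nu$ gives

$$\lambda\le\int\hat k(\xi)\,|1-e^{-2\pi i\xi_1/W}|^{2r}d\xi\le CW^{-2\nu}\le C\varepsilon_t.$$

For any $v$ we have $\hat v(hj)=\sum_lv_le^{-2\pi ij_1l/m}$. Since $m>r$, the sum of $|\hat v(hj)|^2$ over $m<j_1\le2m$ is $m\|v\|^2$. Summing also over $1\le j_2,\dots,j_d\le m$,

$$v^*K_tv\ge c\,h^dm^dW^{-2\nu-d}\|v\|^2\ge c_1\varepsilon_t\|v\|^2.$$

Lemma 4 now gives $\tilde\lambda\le(1+C\varepsilon_a)\lambda-c_1\varepsilon_t$. So there is $c_0\in(0,1)$ such that $\lambda-\tilde\lambda\ge c_1\varepsilon_t/2$ whenever $\varepsilon_a\le c_0$. In that case, Lemma 1 with $\sigma^2=\max\{\varepsilon_t,(r+1)/\kappa\}$ yields

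$$\mathcal E^*(\kappa)\ge\frac{\sigma^2(\lambda-\tilde\lambda)}{(\lambda+\sigma^2)^2}\ge c\min\{1,\kappa\varepsilon_t\}.\tag{22}$$

Choose $W_0\ge r$ so that $\varepsilon_t\le c_0/2$ for $W\ge W_0$. If $\varepsilon_a>c_0$, then (21) bounds $\mathcal E^*$ below by a constant. Otherwise (22) gives $\varepsilon_t\le C\mathcal E^*$, and then (21) gives $\varepsilon_a\le C\mathcal E^*$. Together with (22) this proves the lower bound. □

### B.2 Proof of Theorem 4(ii)

Let $G$ be the least integer with $G^d>2^{d+1}\Lambda M$. Then $G\le CM^{1/d}\le G_0$ if the constant in the hypothesis is small enough.

Partition $D$ into $G^d$ cells of side $1/G$. The cells with fewer than $N/(2G^d)$ points hold fewer than $N/2$ points in total. By (13), there are at least $G^d/(2\Lambda)$ other cells. More than $M$ of these have their lower corners $q/G$ with $q$ in a single residue class of $\mathbb Z^d$ modulo 2. Call this set of indices $S$.

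Fix a smooth real $\chi$, equal to one on $[0,1]^d$ and supported in $(-\frac12,\frac32)^d$. For $\beta\in\mathbb R^S$ put $f(x)=\sum_{q\in S}\beta_q\chi(Gx-q)$ and $v_j=f(x_j)$. The summands have disjoint supports. With $r=\lceil\nu+d/2\rceil$, this gives

$$\|v\|^2\ge\frac N{2G^d}\|\beta\|^2,\qquad\int\left(1+|\xi/G|^{2r}\right)|\hat f(\xi)|^2d\xi\le CG^{-d}\|\beta\|^2.$$

By (10), $1/\hat k(\xi)\le CG^{2\nu+d}(1+|\xi/G|^{2r})$. Fourier inversion and Cauchy–Schwarz therefore give

$$\|v\|^4=\Big(\sum_jv_jf(x_j)\Big)^2\le v^{\mathsf T}Kv\int\frac{|\hat f|^2}{\hat k}\le C\,\frac{G^{2\nu+d}}N\,\|v\|^2\,v^{\mathsf T}Kv.$$

The vectors $v$ form a space of dimension $|S|>M$, so $\lambda_{M+1}\ge cNM^{-(2\nu+d)/d}$. Since $\tilde\lambda_{M+1}=0$, Lemma 1 completes the proof. □
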